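# A Short Proof of the Regret Bounds for Stochastic Online Learning with Probabilistic Graph Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic online learning in which an action reveals rewards through a random graph, either along one edge or along a cascade. The main theorem of Li, Chen, Wen and Leung (2020) states that the regret can be kept asymptotically within a factor $4$ of a linear programming lower bound. We give one short proof for both feedback models. Our algorithm repeatedly tests its current best action on fresh samples. A passed test multiplies the time spent on that action, and a failed test resets it. The cost of exploration then telescopes to a multiple of $\log T$. The proof needs only a sub-Gaussian tail bound and a variance bound. It gives the optimal factor $2$, in expectation, without assuming that the linear program has a unique solution.

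## 1 Introduction

In stochastic online learning a learner repeatedly chooses among finitely many actions with unknown mean rewards. A feedback graph specifies which rewards each choice reveals (Mannor and Shamir 2011). Li, Chen, Wen and Leung (2020), cited below as LCWL, let every edge appear with a known probability. The learner sees the out-neighbors of its action in the *one-step* case, and everything reachable from it in the *cascade* case.

The main result of LCWL (their Theorems 3–5) is that, without knowing the horizon, a learner can achieve $\limsup_T R(T)/\log T\le 4C^*$, where $C^*$ is the value of a linear program. The result is stated with high probability, assumes a unique optimal solution, and comes with a finite-time inequality. Its proof divides the rounds according to six events and imports two counting results of Wu, György and Szepesvári (2015). It also uses Bernstein's inequality, a Lipschitz theorem for solution sets of linear programs, and a further perturbation lemma for cascades.

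We prove the result with a different algorithm, for which none of these steps is needed. Our contributions are the following.

1. We prove a finite-time bound for both cases (Theorem 2) that implies $\limsup_T R(T)/\log T\le 2C^*$. Appendix A contains the whole proof and uses no other result of this paper or of LCWL.
2. LCWL define their program through KL divergences but analyze its Gaussian form. We show that our argument also attains the exact optimal constant for general reward families (Theorem 4).
3. We identify three corrections that the printed statement requires. The algorithm of LCWL does not achieve the factor $4$. No algorithm achieves their finite-time remainder. No constant factor is possible for their KL program with Bernoulli rewards. We therefore change the algorithm, keep their two $\log T$ terms, and replace their remainder by a constant.

**Related work.** The analysis of LCWL follows Wu et al. (2015), who treat deterministic graphs by tracking the solution of an estimated linear program under forced exploration. That method goes back to Magureanu, Combes and Proutiere (2014). It also underlies the work of Combes, Magureanu and Proutiere (2017) on structured bandits and of Atsidakou et al. (2022) on Gaussian side observations. These analyses handle adaptively chosen sample sizes and rely on stability of the optimal solution. We keep their idea of exploring according to an estimated program. Marinov, Mohri and Zimmert (2022) use a phased algorithm to study finite-time optimality, up to constants, on deterministic undirected graphs with self-loops.

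The closest proof strategy is to estimate, test and then commit, as in Lattimore and Szepesvári (2017) and Dong and Ma (2023). Testing in this role appears already in Graves and Lai (1997). The two later algorithms take the horizon as input. If their test fails they switch to UCB, which needs its own analysis and requires the played reward to be visible. Our rule of multiplying and resetting removes both the horizon and the second algorithm.

Alternating exploration with long greedy stretches is also known (Chaudhuri and Tewari 2016). Multiplying the evidence of successive tests is the basic operation of testing by betting (Shafer 2021; Grünwald, de Heide and Koolen 2024). It has recently been used for identification (Degenne and Serré 2026) and for regret under ordinary bandit feedback (arXiv:2612.15875). Here the product itself is the length of the next greedy stretch.

## 2 Settings

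There are $K\ge2$ actions and a known directed graph on $[K]$. Edge $(i,j)$ has probability $p_{ij}$, and $p_{ij}=0$ for non-edges. In round $t$ the learner plays an action $i_t$. Independently of the past and of each other, the environment draws a reward $r_t(j)$ for each $j$ and a graph $G_t$, which keeps each edge independently with its probability. The reward of action $j$ has a fixed $1$-sub-Gaussian law with unknown mean $\theta_j$.

**One-Step Triggering.** The reward $r_t(j)$ is revealed when $(i_t,j)$ is an edge of $G_t$.

**Cascade Triggering.** The reward $r_t(j)$ is revealed when $G_t$ contains a path of positive length from $i_t$ to $j$.

**Assumption 1 (observability).** Every action has an incoming edge.

As in LCWL, the best action is unique, and we label the actions so that $\theta_1>\theta_2\ge\dots\ge\theta_K$. Put $\Delta_i=\theta_1-\theta_i$. If $N_i(T)$ counts the plays of $i$ up to round $T$, the regret is $R_\theta(T)=\sum_i\Delta_i\,\mathbb E[N_i(T)]$. We write $i_1(x)$ for the first index at which a vector $x$ is largest.

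Let $P_{ij}$ be the probability that playing $i$ reveals $j$. The two feedback models enter our proof only through $P$. Define

$$C(\theta)=\Big\{c\ge0:\ (P^\top c)_1\ge\frac{2}{\Delta_2^2},\ \ (P^\top c)_j\ge\frac{2}{\Delta_j^2}\ \ \forall j\ne1\Big\},\qquad C^*=\min_{c\in C(\theta)}\langle c,\Delta\rangle .$$

The learner is given a fixed sequence of matrices $Q_n\to P$ with $p\le Q_n\le P$ entrywise. In the one-step case $Q_n=P=p$. In the cascade case $P$ is hard to compute, and LCWL assume approximations $\tilde P_n$ with entrywise error at most $\eta(n)$, for an arbitrary non-increasing $\eta(n)\to0$. We then take $Q_n=\max\{p,\tilde P_n-\eta(n)\}$ entrywise.

Let $q$ be the infimum of the positive entries of all the $Q_n$. It is positive because $Q_n\le P$ and $Q_n\to P$. In the one-step case it is the smallest edge probability.

Call $(i,j)$ an *exploration pair* if $P_{ij}=\max_{i'}P_{i'j}$ in the one-step case, or if $P_{ij}\ge\frac12\max_{i'}P_{i'j}$ in the cascade case. Put

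$$H=\sum_i\max\{\Delta_i/P_{ij}:\ (i,j)\text{ is an exploration pair}\},$$

where an empty maximum is $0$. This is the sum $\sum_i\Delta_i/p_i^e$, respectively $\sum_i\Delta_i/\hat p_i^e$, of LCWL.

The next assumption is used only in Theorems 1 and 4.

**Assumption 2 (reward family).** Action $j$ has law $\nu_{\theta_j}$, where $\{\nu_z:z\in I\}$ is a known family of $1$-sub-Gaussian laws indexed by their means. The interval $I$ is closed, possibly unbounded, and contains each $\theta_j$ in its interior. The function $d(z,z')=\mathrm{KL}(\nu_z,\nu_{z'})$ is finite and continuous.

## 3 Asymptotic Lower Bounds

We first record the benchmark, a bound of the type due to Graves and Lai (1997). The proofs of the upper bounds do not use it. Let $\Lambda=\{\theta'\in I^K:\theta'_1\le\max_{j\ne1}\theta'_j\}$ and

$$\Gamma(\theta)=\inf\Big\{\langle c,\Delta\rangle:\ c\ge0,\ \sum_j(P^\top c)_j\,d(\theta_j,\theta'_j)\ge1\ \ \forall\theta'\in\Lambda\Big\}.\tag{1}$$

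Call an algorithm *consistent* if $R_{\theta'}(T)=o(T^\alpha)$ for all $\alpha>0$ and $\theta'\in I^K$.

**Theorem 1.** *Under Assumptions 1 and 2, every consistent algorithm has $\liminf_T R_\theta(T)/\log T\ge\Gamma(\theta)$ in both cases. For Gaussian rewards of unit variance, $\Gamma(\theta)\ge C^*$.*

**Proof.** Put $w(T)=P^\top\mathbb E[N(T)]/\log T$, and suppose action $1$ is not optimal under $\theta'$. By the chain rule, the laws of the history under $\theta$ and $\theta'$ have divergence $\log T\sum_jw_j(T)d(\theta_j,\theta'_j)$. For $A=\{N_1(T)<T/2\}$, consistency gives $\mathbb P_\theta[A]+\mathbb P_{\theta'}[A^c]=o(T^{\alpha-1})$ for all $\alpha>0$. By Lemma 5(a),

$$\liminf_T\sum_jw_j(T)\,d(\theta_j,\theta'_j)\ge1.\tag{2}$$

This extends to every $\theta'\in\Lambda$. If $\theta'_1=\theta'_j$, one of these two coordinates differs from its value in $\theta$ and can be moved within $I$ to break the tie against action $1$. A small move changes its divergence by a factor close to $1$.

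Moreover, (2) is uniform over $\Lambda$. Take $T_s\to\infty$ and $\theta^s\in\Lambda$. Along a subsequence one of the following holds.

- $\theta^s\to\theta'\in\Lambda$. Then $d(\theta_j,\theta^s_j)\ge(1-o(1))d(\theta_j,\theta'_j)$ for all $j$, and (2) applies.
- $|\theta^s_j|\to\infty$ for some $j$. Then $d(\theta_j,\theta^s_j)\to\infty$ by Lemma 5(b). Also $\liminf_T w_j(T)>0$, by (2) for an alternative that changes only coordinate $j$.

Thus $(1+o(1))\mathbb E[N(T)]/\log T$ is feasible in (1), which proves the first claim. For Gaussian rewards, the single-coordinate changes $\theta'_1=\theta_2$ and $\theta'_j=\theta_1$ give the constraints of $C(\theta)$. $\square$

## 4 Algorithm and Analysis

We begin with the bounds to be recovered. Let $c(\theta')$ be an optimal solution of the linear program at $\theta'$, and let $c_i(\theta,\delta)=\sup\{c_i(\theta'):\|\theta'-\theta\|_\infty\le\delta\}$. In the one-step case LCWL state, for every $\delta>0$,

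$$R_\theta(T)\le4\log T\sum_ic_i(\theta,\delta)\Delta_i+10H\log(KT^2)+U.\tag{3}$$

Their remainder is

$$U=4\sum_{s=0}^Te^{-\beta(s)\delta^2/(2K)}+2\beta\Big(4\log T\sum_ic_i(\theta,\delta)+K\Big)+15K,$$

where $\beta$ is a tuning function of their algorithm, such as $\beta(s)=s^\gamma/2$ with $0<\gamma<1$. In the cascade case their first term is $4\sum_i\Delta_i\max_{t\le T}\{c_i(\theta,\delta,\eta(t))\log t\}$. Here $c_i(\theta,\delta,\eta(t))$ is the same supremum for the program with matrix $\tilde P_t$ and numerators $1$ in place of $2$. In both cases they conclude that $\limsup_T R_\theta(T)/\log T\le4C^*$.

### 4.1 One-Step and Cascade Cases

---

**Algorithm 1**

1. Set $\hat\theta_0=(0,\dots,0)$ and $W_0=1$. For $n=1,2,\dots$, run lines 2–7, which form *phase $n$*.
2. Let $a=a_n=i_1(\hat\theta_{n-1})$. Set $g_j=\max\{\hat\theta_{n-1,a}-\hat\theta_{n-1,j}-3/n,\ 1/n\}$ for $j\ne a$, and $g_a=\min_{j\ne a}g_j$.
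3. Set $b_j=4n^4/g_j^2$ for all $j$. Let $c$ minimize $\sum_{i\ne a}g_ic_i$ subject to $Q_n^\top c\ge b$ and $c\ge0$. Among the minimizers take one with least $\sum_ic_i$.
4. Play each action $i$ exactly $\lfloor c_i\rfloor$ times.
5. For each $j$, play $e(j)\in\arg\max_i(Q_n)_{ij}$ until $j$ has been observed at least $m_j=\lceil b_j\rceil+n^3$ times in this phase. Let $\hat\theta_{n,j}$ be the mean of the first $m_j$ of these observations.
6. The test *passes* if $\hat\theta_{n,a}-\hat\theta_{n,j}\ge g_j$ for all $j\ne a$. Set $W_n=e^{n^4-1}W_{n-1}$ if it passes, and $W_n=1$ otherwise.
7. Play $a_{n+1}=i_1(\hat\theta_n)$ for $\lfloor W_n\rfloor$ rounds and ignore the feedback.

---

Line 2 names a leader and slightly underestimates its gaps. Lines 3–4 collect, at least estimated cost, about enough samples to test that leader with error probability $e^{-n^4}$. Line 5 supplies whatever the random graphs failed to deliver, so all sample sizes are fixed before the phase begins. Lines 6–7 turn the accumulated evidence into playing time.

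**Theorem 2.** *Under Assumption 1, the following holds in both cases. Let $0<\epsilon\le1/2$. Let $k\ge 5K/(\epsilon\min\{1,\Delta_2\})$ be an integer such that $Q_n\ge(1-\epsilon)P$ for all $n\ge k$. Then for every $T$, Algorithm 1 satisfies*

$$R_\theta(T)\le\frac{2C^*+\epsilon H}{(1-\epsilon)^5}\,\log T+B\,\frac{K\Delta_K}{q}\,k^7,\tag{4}$$

*where $B$ is an absolute constant. Since the algorithm does not depend on $\epsilon$,*

$$\limsup_{T\to\infty}R_\theta(T)/\log T\le2C^*.$$

The proof, in Appendix A, rests on two observations. A wrong leader passes with probability at most $e^{-n^4}$ and gains only a factor $e^{n^4-1}$, so its expected playing time contracts. The true leader eventually passes every test, and each phase then costs about $2C^*$ times the increase in $\log W_n$. These increases sum to at most $\log T$.

**Corollary 3.** *For every $\delta>0$, Algorithm 1 satisfies (3) and its cascade version with $U$ replaced by a number independent of $T$.*

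**Proof.** In the one-step case take $\epsilon=1/8$. The coefficient of $\log T$ in (4) is then at most $4C^*+H/4$, and $C^*\le\sum_ic_i(\theta,\delta)\Delta_i$.

In the cascade case, obtain $\theta'$ by lowering $\theta_1$ by $\min\{\delta,\Delta_2/2\}$. For large $T$, let $c$ solve the program of LCWL at $\theta'$ with matrix $\tilde P_T$. Their matrices vanish wherever $P$ does, so $\tilde P_T\le(1+o(1))P$. Every positive gap has strictly decreased, so $2c/(1+\kappa)\in C(\theta)$ for some fixed $\kappa>0$ and all large $T$. Their first term is therefore at least $4\langle c,\Delta\rangle\log T\ge2(1+\kappa)C^*\log T$. Take $\epsilon$ small in (4), and absorb the finitely many remaining $T$ into the constant. $\square$

### 4.2 General Reward Families

When the reward family is known, a sharper test gives the exact constant. Let $F_{n,j}$ be the empirical distribution function of the $m_j$ samples in line 5, with $F_{0,j}$ arbitrary. Change two lines of Algorithm 1.

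- **(3′)** Call an integer vector $c\ge0$ with $\sum_ic_i\le n^6$ *safe* if, with $b=Q_n^\top c$, the test below has conditional probability at most $e^{-n^4}$ of passing under every $\theta'\in I^K$ for which $a$ is not optimal. Choose a safe $c$ minimizing $\sum_{i\ne a}g_ic_i$, and set $b=Q_n^\top c$. If there is none, set $c=b=0$ and count the test as failed.
- **(6′)** The test passes if $i_1(\hat\theta_n)=a$ and $\|F_{n,j}-F_{n-1,j}\|_\infty\le2/n$ for all $j$. Update $W_n$ as before.

**Theorem 4.** *Under Assumptions 1 and 2, the modified algorithm satisfies $\limsup_T R_\theta(T)/\log T\le\Gamma(\theta)$ in both cases.*

The proof is in Appendix B. We make no claim that line 3′ is computationally efficient.

### 4.3 Discussions

Our statements depart from the printed ones in three places. Appendix D shows that a change is necessary in each.

First, the algorithm is different. On a two-armed Gaussian bandit, Algorithm 1 of LCWL has regret at least $(16-o(1))C^*\log T$ (Example 1). The factor $4$ therefore requires another algorithm.

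Second, the remainder is different. With $\beta(s)=s^\gamma/2$, no algorithm satisfies (3) on all instances, because $U$ is too small when edges are rare (Example 2). Our remainder does not grow with $T$, but it carries a factor $1/q$. It has degree $7$ in $1/\Delta_2$, which we have not optimized, and at a given horizon it can exceed $U$.

Third, LCWL define their program with $1/\mathrm{KL}$ in place of $2/\Delta^2$, although their proof uses $2/\Delta^2$. Theorem 2 covers the latter form for all sub-Gaussian rewards, and its factor $2$ is optimal (Example 3). The same example shows that the KL form can fail by an arbitrarily large factor. By Theorems 1 and 4, our modified algorithm satisfies the asymptotic KL form on every instance where some consistent algorithm does.

Uniqueness of the optimal solution plays no role in our proof. Each phase pays for a single solution of a single program, so we only compare optimal values, and rescaling one feasible point does that. The same rescaling absorbs the error in $Q_n$, which is why cascades need no separate argument.

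## 5 Conclusion and Future Work

Multiplying the playing time after each passed test gives an elementary proof of the regret bounds for probabilistic graph feedback, with the best possible factor. It would be interesting to find the right dependence of the additive term on the gaps and edge probabilities, and to attain it with an equally short argument.

## Appendix A. Proof of Theorem 2

Given the earlier phases, the quantities $a,g,b,c,m$ of phase $n$ are fixed. The plays in lines 4–5 then depend only on the random graphs, which are independent of the rewards. So, conditionally, the $\hat\theta_{n,j}$ are independent averages of $m_j$ independent samples. We use the bound $\mathbb P[Z\ge x]\le e^{-x^2/(2\sigma^2)}$, valid for $x\ge0$ and centered sub-Gaussian $Z$ with variance proxy $\sigma^2$.

**Late phases pass.** Call phase $n$ *accurate* if $\|\hat\theta_n-\theta\|_\infty\le1/(2n)$. Since $m_j\ge n^3$, this fails with probability at most $2Ke^{-n/8}$. Let $\tau$ be the least integer $\tau\ge k$ such that all phases $n\ge\tau$ are accurate. It is almost surely finite. If $\tau>k$, then phase $\tau-1$ is inaccurate. As $K\le k$,

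$$\mathbb E[(\tau+1)^7]\le(k+1)^7+2K\sum_{n\ge1}(n+2)^7e^{-n/8}=O(k^7),\tag{5}$$

with an absolute implied constant.

Let $n>\tau$. Differences between coordinates of $\hat\theta_{n-1}$ are within $2/n$ of their true values, and those of $\hat\theta_n$ are within $1/n$. Since $5/n\le\epsilon\Delta_2$, we get $a_n=1$ and

$$(1-\epsilon)\Delta_j\le g_j\le\Delta_j-1/n\le\hat\theta_{n,1}-\hat\theta_{n,j}\qquad(j\ne1).\tag{6}$$

In particular, every phase $n>\tau$ passes.

**Bound the regret of line 7.** Suppose $a=a_n\ne1$. Conditionally, $\hat\theta_{n,a}-\hat\theta_{n,1}$ has negative mean. Since $g_a\le g_1$, its variance proxy is $1/m_a+1/m_1\le g_1^2/(2n^4)$. It must reach $g_1$ for the test to pass, which has probability at most $e^{-n^4}$.

Put $u_n=\mathbb E[W_n\mathbf 1\{a_{n+1}\ne1\}]$. A pass keeps the leader and a failure sets $W_n=1$. Hence

$$u_n\le e^{-1}u_{n-1}+\mathbb P[a_{n+1}\ne1],\qquad u_0=\mathbb P[a_1\ne1].$$

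The expected regret of line 7 over all phases is therefore at most

$$\Delta_K\sum_nu_n\le2\Delta_K\sum_{n\ge1}\mathbb P[a_n\ne1]\le2\Delta_K\,\mathbb E[\tau].\tag{7}$$

**Bound the regret of line 4.** In every phase $b_j\le4n^6$. Also $c_i\le4n^6/q$, since a larger coordinate could be lowered to this value without violating a constraint.

For $n>\tau$, let $c^*\in C(\theta)$ attain $C^*$, and put $c'=2n^4c^*/(1-\epsilon)^3$. By (6) and $Q_n\ge(1-\epsilon)P$, the vector $c'$ is feasible in line 3. Using (6) again,

$$\langle c,\Delta\rangle\le\frac{\sum_{i\ne1}g_ic_i}{1-\epsilon}\le\frac{\sum_{i\ne1}g_ic'_i}{1-\epsilon}\le\frac{\langle c',\Delta\rangle}{1-\epsilon}=\frac{2C^*n^4}{(1-\epsilon)^4}.\tag{8}$$

**Bound the regret of line 5.** Condition on the earlier phases, and let $X$ count the observations of $j$ in line 4. It is a sum of independent Bernoulli variables with mean $\lambda=\sum_iP_{ij}\lfloor c_i\rfloor\ge s$, where $s=b_j-K$. If $s>0$, then

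$$\mathbb E[(s-X)_+]\le\frac s\lambda\,\mathbb E|\lambda-X|\le\frac{s}{\sqrt\lambda}\le\sqrt s\le2n^3.$$

If $s\le0$, the left side is zero. Since $m_j\le s+K+1+n^3$, at most $K+4n^3$ observations of $j$ are missing on average. Each takes $1/P_{e(j)j}$ plays on average. So the conditional expected regret of line 5 is at most

$$(K+4n^3)\sum_j\Delta_{e(j)}/P_{e(j)j}.\tag{9}$$

Every summand is at most $\Delta_K/q$. For $n\ge k$, each $(e(j),j)$ is an exploration pair, and (9) is at most $5Kn^3H\le\epsilon Hn^4$.

**Sum over the phases.** Let $\rho_n$ be the expected regret of lines 4–5 in phase $n$, given the earlier phases. Let $N$ be the number of phases that start by round $T$. The earlier phases determine whether $n\le N$, so these lines contribute at most $\mathbb E[\sum_{n\le N}\rho_n]$ to $R_\theta(T)$. We bound this sum pathwise.

In every phase $\rho_n\le(K\Delta_K/q)(4n^6+K+4n^3)$. As $K\le\tau$, the phases $n\le\tau+1$ contribute at most $9(K\Delta_K/q)(\tau+1)^7$.

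Let $L=(2C^*+\epsilon H)/(1-\epsilon)^5$ and $n\ge\tau+2$. Phase $n-1$ passed, and $(n-1)^4-1\ge n^4-4n^3\ge(1-\epsilon)n^4$. By (8) and (9),

$$\rho_n\le L(1-\epsilon)n^4\le L\big((n-1)^4-1\big)=L\log\frac{W_{n-1}}{W_{n-2}}.$$

If $N\ge\tau+2$, the sum telescopes:

$$\sum_{n=\tau+2}^N\rho_n\le L\log\frac{W_{N-1}}{W_\tau}\le L\log T.$$

The last step holds because $W_\tau\ge1$ and the final $\lfloor W_{N-1}\rfloor$ rounds of phase $N-1$ end before round $T$. Adding (7) gives

$$R_\theta(T)\le L\log T+\frac{9K\Delta_K}{q}\,\mathbb E[(\tau+1)^7]+2\Delta_K\,\mathbb E[\tau],$$

and (4) follows from (5). $\square$

## Appendix B. Proof of Theorem 4

Fix $\epsilon\in(0,1/2]$ and a vector $c^\circ$ with positive entries that is feasible in (1). Put $w=P^\top c^\circ$, $M=1/\min_jw_j$ and $\gamma=\epsilon/\sum_jw_j$. Let $r$ be the smallest of the radii given by Lemma 6 for $x=\theta_1,\dots,\theta_K$.

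In phase $n$ put $c'=\lceil n^4c^\circ/(1-\epsilon)^2\rceil$, rounding each coordinate. Take $k$ as in Theorem 2, and large enough that for all $n\ge k$,

$$3/n\le r,\qquad\sum_ic'_i\le n^6,\qquad\langle c',\Delta\rangle\le\frac{(\langle c^\circ,\Delta\rangle+\epsilon)\,n^4}{(1-\epsilon)^2}.$$

Let $F_j$ be the distribution function of $\nu_{\theta_j}$. Add to the definition of an accurate phase that $\|F_{n,j}-F_j\|_\infty\le1/(2n)$ for all $j$. By Lemma 5(c), this at most doubles our bound on the probability of inaccuracy, so (5) remains true. For $n>\tau$, both (6) and the conditions in line 6′ hold.

We claim that $c'$ is safe for $n>\tau$. With this choice, $m_j\ge n^4w_j/(1-\epsilon)$. Since phase $n-1$ is accurate, a pass forces $\|F_{n,j}-F_j\|_\infty\le3/n\le r$ for all $j$. For $\theta'\in\Lambda$ write $d_j=\min\{d(\theta_j,\theta'_j),M\}$. Feasibility of $c^\circ$ and the choice of $M$ give $\sum_jw_jd_j\ge1$. By independence and Lemma 6, the conditional probability of a pass under $\theta'$ is at most

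$$\exp\Big(-\sum_jm_j(d_j-\gamma)_+\Big)\le\exp\Big(-\frac{n^4}{1-\epsilon}\sum_jw_j(d_j-\gamma)\Big)\le e^{-n^4}.$$

This proves the claim. Thus every phase $n>\tau$ passes, and the bound in (8) holds with $\langle c^\circ,\Delta\rangle+\epsilon$ in place of $2C^*$.

Bound (7) holds by the definition of safety. The rest of Appendix A uses only $Q_n^\top c\ge b$, $b_j\le4n^6$ and $c_i\le4n^6/q$, which remain true. Therefore

$$\limsup_T\frac{R_\theta(T)}{\log T}\le\frac{\langle c^\circ,\Delta\rangle+\epsilon+\epsilon H}{(1-\epsilon)^5}.$$

Let $\epsilon\to0$ and take the infimum over $c^\circ$. Requiring positive entries does not change the infimum in (1). $\square$

## Appendix C. Technical Lemmas

These lemmas are not used for Theorem 2.

**Lemma 5 (standard inequalities).**

(a) *(Bretagnolle–Huber; Lattimore and Szepesvári 2020, Theorem 14.2.) For probability measures $\mu,\nu$ and an event $A$, $\mu(A)+\nu(A^c)\ge\frac12e^{-\mathrm{KL}(\mu,\nu)}$.*

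(b) *(Donsker–Varadhan; Dupuis and Ellis 1997, Lemma 1.4.3.) $\mathrm{KL}(\mu,\nu)=\sup_f\{\int f\,d\mu-\log\int e^f\,d\nu\}$, over bounded measurable $f$. Under Assumption 2, truncations of linear functions give $d(z,z')\ge(z-z')^2/2$.*

(c) *(Dvoretzky–Kiefer–Wolfowitz; Massart 1990.) The empirical distribution function $\hat F$ of $m$ independent samples from $F$ satisfies $\mathbb P[\|\hat F-F\|_\infty>x]\le2e^{-2mx^2}$ for $x>0$.*

**Lemma 6.** *Under Assumption 2, fix $x\in I$ and $M,\gamma>0$, and let $F$ be the distribution function of $\nu_x$. There is $r>0$ such that, for all $z\in I$ and $m\ge1$, the empirical distribution function $\hat F$ of $m$ independent samples from $\nu_z$ satisfies*

$$\mathbb P[\|\hat F-F\|_\infty\le r]\le\exp\big(-m(\min\{d(x,z),M\}-\gamma)\big).$$

**Proof.** Put $J_f(z)=\int f\,d\nu_x-\log\int e^f\,d\nu_z$. By Lemma 5(b) and bounded approximation in $L^1(\nu_x+\nu_z)$, each $z$ has a step function $f$ with finitely many pieces such that

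$$J_f(z)>\min\{d(x,z),M\}-\gamma/2.$$

Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ makes $z\mapsto\nu_z$ continuous in total variation, so the same $f$ works near $z$.

For all large $|z|$, the single function $f=(2M+2)\mathbf 1_{[-u,u]}$ works, where $\nu_x([-u,u])\ge1/2$. Indeed, sub-Gaussianity gives $\int e^f\,d\nu_z\to1$ as $|z|\to\infty$. By compactness, finitely many step functions serve all $z\in I$.

Choose $r$ so that $\|\hat F-F\|_\infty\le r$ implies $\int f\,d\hat F\ge\int f\,d\nu_x-\gamma/2$ for each of them. Markov's inequality applied to $\exp(m\int f\,d\hat F)$ bounds the probability by $\exp(-m(J_f(z)-\gamma/2))$. $\square$

## Appendix D. Examples

Each example has two actions with gap $\Delta$. Rewards are Gaussian with unit variance unless stated otherwise. Following Wu et al. (2015), $c(\theta)$ gives the cost-free best action the least weight that keeps the solution optimal.

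**Example 1 (the original algorithm).** Take only the two self-loops, each with probability $1$, so that $C^*=2/\Delta$. Run Algorithm 1 of LCWL with an unbounded $\beta(s)\le s/2$. Write $\hat\Delta$ for the empirical gap after $t$ rounds and $N^e$ for its number of exploration rounds. Its first branch never applies. It exploits only when both counts $N_j(t)$ are at least $32\log t/\hat\Delta^2$. Otherwise it plays an action with count below $\beta(N^e)$ or, if there is none, an action with count below $32\log t/\hat\Delta^2$.

If some action were played only finitely often, $\hat\Delta$ would stay bounded and exploitation would stop. Then $N^e\to\infty$, which would force that action to be played again. So both actions are played infinitely often and $\hat\Delta\to\Delta$ almost surely.

Fix $\kappa<32/\Delta^2$. For large $t$, the inequality $N_2(t)<\kappa\log t$ rules out exploitation and makes $N_1(t)$ exceed both thresholds, so action $2$ is played. Hence $\liminf_t N_2(t)/\log t\ge32/\Delta^2$ almost surely. Fatou's lemma gives $\liminf_T R_\theta(T)/\log T\ge16C^*$.

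**Example 2 (the original remainder).** Let $\beta(s)=s^\gamma/2$ with $0<\gamma<1$, and fix an integer $r$ with $r+1>\max\{2/\gamma,\gamma(r+2)\}$. Let $1/\Delta$ be a large integer. In the one-step case, give all four edges probability $p=\Delta^r$, and take $T=\Delta^{-r-2}$ and $\delta=\Delta/4$.

Consider the mean vectors $(\Delta,0)$ and $(0,\Delta)$. In each, $c_i(\theta,\delta)$ is $0$ for the worse action and $8T$ for the better one. The right side of (3) is

$$O\big(\Delta^{1-r}\log T+\Delta^{-2/\gamma}+(T\log T)^\gamma\big)=o(\Delta^{-r-1}).$$

Under any algorithm, the two laws of the history have divergence $Tp\Delta^2=1$. By Lemma 5(a) with $A=\{N_1(T)<T/2\}$, one of the two regrets is at least $T\Delta/(8e)=\Delta^{-r-1}/(8e)$. So (3) fails for small $\Delta$.

**Example 3 (the factor $2$ and the KL form).** Take only the edges $(2,1)$ and $(2,2)$, each with probability $1$. Let $z$ be the midpoint of the two means. The alternative $\theta'=(z,z)$ in (1) gives

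$$\Gamma(\theta)\ge\frac{\Delta}{d(\theta_1,z)+d(\theta_2,z)}.$$

For Gaussian rewards the right side is $4/\Delta=2C^*$. With two actions, the proof of Theorem 1 uses consistency only on instances with a unique best action. Hence no algorithm improves the factor $2$ in Theorem 2.

Now take Bernoulli rewards, which LCWL list as admissible, with means $(1-s,s)$ and $I=[s/2,1-s/2]$. Then $\Gamma(\theta)\ge\Delta/(2\log2)$, while their KL program has value $\Delta/d(s,1-s)$. The ratio tends to infinity as $s\to0$.
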